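# The Price of Data Reordering for Detecting Heteroscedastic Relationships in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient $nCor_{|\Delta|}$ detects heteroscedasticity by arranging $N$ observations along a short path through the covariates and then reading only the responses. We determine how far any procedure of this form can go when the covariates are uniform on the sphere in $\mathbb R^M$ and the orientation of the relationship is unknown. Suppose that the response does not predict any polynomial of degree below $k$ in the covariates, and that its conditional densities satisfy an envelope condition. If $N(\log N/M)^k\to0$, then no reordering computed from the covariates, followed by any test, can distinguish the relationship from independence with the same response distribution. If $N(\log N/M)^k\to\infty$ and $\log N=o(M)$, then $nCor_{|\Delta|}$ succeeds for bounded Gaussian scale models with constant mean and a nondegenerate component of degree $k$. For explicit examples of every order $k$, reordering therefore requires of order $(M/\log M)^k$ observations, while a test that keeps the covariates needs only of order $M^{k/2}$.

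## 1 Introduction

Several measures of association use the covariates only to put the responses in order. Examples are Chatterjee's coefficient [5], the neighbour correlation $nCor$ [16], and the absolute neighbour difference coefficient $nCor_{|\Delta|}$ [1]. With $M>1$ covariates, the last two follow the shortest path through the sample, or the path found by the nearest neighbour (NN) algorithm. In the experiments of [1], power falls as $M$ grows. One might hope to repair this with a better path, a longer window, or a better statistic.

Existing theory does not say whether such a repair is possible. For one covariate, the detection threshold of Chatterjee's coefficient is known [2], and longer windows do improve it [11]. Minimax rates for heteroscedasticity testing on a one-dimensional grid are given in [10]. The loss of power in high dimension has been studied for particular kernel and distance statistics [14].

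The closest general lower bound we know comes from communication complexity. Sahasranand and Tyagi [15] show that detecting a linear Gaussian correlation of fixed strength, between a vector and a scalar held by different parties, takes of order $M$ bits. A permutation holds about $N\log N$ bits, so in that model reordering requires $N\log N\gtrsim M$. However, many heteroscedastic relationships are invisible to linear functions of the covariates. For these, counting bits need not give even the right power of $M$ (Remark 3).

We find the threshold for relationships of every fixed order $k$. Theorem 1 is a lower bound for all reordering rules and all tests, with no limit on computation. Theorem 2 shows that, for Gaussian scale models with constant mean, the unmodified coefficient of [1] attains it, including the logarithm. In these models, changing the path or the statistic can save only a constant factor in sample size. Keeping the covariates saves a power of $M$.

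Our notion of order is the generative exponent of [6], in the spherical form used in [8]. The main new tool is Lemma 2. It shows that, after random erasures, an arbitrary reordering behaves like a sequential selection from polynomially many candidates. It starts from the blockwise density property of [7]. Its use of erasures was suggested by random sampling in matroids [9] and by the extraction of block sources in [13].

Section 2 gives the lower bound, Section 3 analyses $nCor_{|\Delta|}$, Section 4 treats examples, and Section 5 concludes. The main proofs are in the appendices.

## 2 The limit of data reordering

### 2.1 Heteroscedasticity and its order

Let $X$ have the uniform distribution $\sigma$ on the unit sphere of $\mathbb R^M$. Let $Y$ have conditional density $p(y|x)$ and marginal density $\nu$. We assume that, for some $B\ge1$ and nonnegative functions $p_\pm$,

$$p_-(y)\le p(y|x)\le p_+(y),\qquad \int p_-\ge 1/B,\qquad \int p_+\le B. \tag{1}$$

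This holds for $Y=f(X)+g(X)\Theta$ whenever $\Theta$ is standard normal and independent of $X$, $|f|\le b$ and $1/b\le g\le b$. In that case $B$ depends only on $b$.

**Definition 1.** A function in $L^2(\sigma)$ has *order at least $k$* if it is orthogonal to all polynomials of degree below $k$. The relationship has order at least $k$ if $p(y|\cdot)-\nu(y)$ does for almost every $y$.

Every relationship has order at least 1. If $f$ and $g$ are even, the order is at least 2.

The integer $k\ge1$ is fixed, $N,M\ge3$, and the relationship may vary with $M$. We write

$$L=\log N,\qquad t=\sqrt{2L/M},\qquad \kappa=N(L/M)^k.$$

Throughout, $R$ is a Haar distributed orthogonal matrix and $\|\cdot\|$ is the norm of $L^2(\sigma)$. The projection onto spherical harmonics of degree $j$ is $P_j$. Positive constants $C,c$ do not depend on $N$, $M$ or the reordering.

### 2.2 A lower bound for every reordering

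**Definition 2.** Given independent observations $(X_i,Y_i)_{i\le N}$, a *reordering rule* chooses a permutation $\pi$ from $X_1,\dots,X_N$ and independent randomness. Put $Z_i=X_{\pi(i)}$ and $Y_{[i]}=Y_{\pi(i)}$. A *reordering test* is a rule together with a possibly randomized test based on $(Y_{[1]},\dots,Y_{[N]})$ alone.

We first bound the effect of selecting one point.

**Lemma 1.** *If $u$ has order at least $k$, and the probability measure $\mu$ satisfies $d\mu/d\sigma\le e^H$ with $H\ge1$, then*

$$\mathbb E\Big(\int u(Rx)\,\mu(dx)\Big)^2\le C(H/M)^k\|u\|^2 .$$

One point chosen from $N$ has $H\le L$, which suggests a total information of order $\kappa$. But Lemma 1 cannot simply be applied along the path. The order of the earlier points may encode a later point almost exactly, making its conditional density enormous. The next lemma removes this obstacle.

**Lemma 2.** *Fix a reordering rule, $\varepsilon\in(0,1)$ and $\tau\ge1$. Let $\mathcal E$ contain each position independently with probability $\varepsilon$, independently of $Z$. There exist a random enumeration $I_1,\dots,I_N$ of the positions, a labelling of its steps as regular or forced, and a filtration $(\mathcal G_n)$, such that:*

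*(a) The set $\mathcal E$, the positions and labels of steps $1,\dots,n$, and $Z_{I_1},\dots,Z_{I_{n-1}}$ are $\mathcal G_n$-measurable.*

*(b) At a regular step, the law of $Z_{I_n}$ given $\mathcal G_n$ has density at most $e^{H_n}$. Here $H_n\ge1$ is $\mathcal G_n$-measurable and $\sum_n\mathbb EH_n^k\le CN(\tau L)^k$.*

*(c) With probability at least $1-C\tau^{-1/2}$, every forced step has $I_n\in\mathcal E$.*

*The constant depends only on $k$ and $\varepsilon$.*

The lower envelope in (1) supplies the erasures, because with a fixed probability each response is pure noise.

**Theorem 1.** *Suppose that the relationship satisfies (1) and has order at least $k$. Fix any reordering rule. Let $\mathbb P_R$ be the law of $(Y_{[1]},\dots,Y_{[N]})$ when the conditional density is $p(y|Rx)$. Then*

$$\mathbb E\,\mathrm{TV}(\mathbb P_R,\nu^{\otimes N})\le C\kappa^{1/(2k+2)}, \tag{2}$$

*where $C$ depends only on $k$ and $B$. If the rule uses the covariates only through their pairwise distances, the bound holds for every fixed orientation.*

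The proofs are in Appendices A–C.

**Remark 1.** (i) The law $\nu^{\otimes N}$ arises from the homoscedastic model in which $Y\sim\nu$ is independent of $X$. A reordering test with level $\alpha$ under this model has power at most $\alpha+C\kappa^{1/(2k+2)}$ for some orientation. The null hypothesis must allow the noise law $\nu$, as the model-free null of [1] does. (ii) The bound on average power remains true if $R$ is disclosed to the test after the reordering. (iii) Theorem 1 also covers independent standard normal covariates when the relationship depends only on their direction. Their lengths then act as independent randomness.

## 3 The $nCor_{|\Delta|}$ test in high dimension

In this section $N,M\to\infty$ with $L=o(M)$. Thus $t\to0$ and $M^{-1/2}=o(t)$.

### 3.1 Data reordering

The NN path starts at $X_1$ and repeatedly moves to the nearest unvisited point. The shortest path minimizes the total Euclidean length. Ties, including the direction of the shortest path, are broken by index.

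**Lemma 3.** *Let $\Omega$ be the event that $|X_i\cdot X_j|\le2t$ for all $i\ne j$. Then $\mathbb P(\Omega)\to1$. For either path,*

$$\frac1N\sum_i\big(|Z_i\cdot Z_{i+1}-t|+|Z_i\cdot Z_{i+2}|+|Z_i\cdot Z_{i+3}|\big)=o_P(t).$$

### 3.2 The correlation test

Put $A_i=|Y_{[i+1]}-Y_{[i]}|$. The coefficient $nCor_{|\Delta|}$ of [1] is the sample correlation of the pairs $(A_i,A_{i+2})$, $1\le i\le N-3$. Let $\widehat C$ be their sample covariance.

For a fixed $b\ge1$, consider

$$Y=g(X)\Theta,\qquad 1/b\le g\le b,\qquad \Theta\sim N(0,1)\text{ independent of }X. \tag{3}$$

Define

$$a(x,x')=\sqrt{\tfrac2\pi\big(g(x)^2+g(x')^2\big)},\qquad a_0=\iint a\,d\sigma\,d\sigma,\qquad \psi(x)=\int a(x,x')\,\sigma(dx')-a_0 .$$

Let $\mathcal N$ be the null class in which $Y$ is independent of $X$, $\operatorname{Var}Y\ge b^{-2}$ and $\mathbb EY^4\le3b^4$. It contains the null of Remark 1(i) for every model (3).

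**Theorem 2.** *Let $L=o(M)$ and $\kappa\to\infty$, and use either path. Suppose that (3) has order at least $k$ and $\liminf\|P_k\psi\|>0$. Then*

$$\widehat C=\big(\|P_k\psi\|^2+o_P(1)\big)t^k,$$

*and $\sqrt N\,nCor_{|\Delta|}\ge c\sqrt\kappa$ with probability tending to one. Uniformly over $\mathcal N$, $\sqrt N\,nCor_{|\Delta|}=O_P(1)$.*

The proofs are in Appendices D and E.

**Remark 2.** (i) Rejecting when $\sqrt N\,nCor_{|\Delta|}>\kappa^{1/4}$ makes both error probabilities vanish. The critical value proposed in [1] also gives power tending to one. (ii) Theorem 2 concerns a constant mean. It does not assert that the coefficient ignores a nonconstant mean in high dimension.

## 4 Examples

Let $h$ be a fixed continuous function with values in $[1/b,b]$, where $b\ge2$. Consider (3) with one of the following scale functions.

1. $g(x)=h(\sqrt M x_1)$, with $h$ strictly increasing. Here $k=1$.
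2. $g(x)=h(\sqrt M|x_1|)$, with $h$ strictly increasing. Here $k=2$.
3. $g(x)^2=1+\frac12\chi(x)$, with $\chi(x)=\prod_{i\le k}\operatorname{sign}x_i$. Here $k$ is arbitrary.

Each has order at least the stated $k$. In Example 3, this is because $p(y|x)$ is affine in $\chi(x)$, and a monomial of degree below $k$ omits one of $x_1,\dots,x_k$.

In each example, $\|P_k\psi\|$ and $\|P_k(g^2)\|$ stay away from zero. In the first two, $\sqrt Mx_1$ converges with all moments to a standard normal variable. The limits of $\psi$ and $g^2$ are strictly increasing functions of that variable, or of its absolute value. They therefore have positive limiting covariance with the harmonic $\sqrt Mx_1$, or $Mx_1^2-1$. In Example 3, $\psi$ is a fixed positive multiple of $\chi$, whose correlation with the harmonic $x_1\cdots x_k$ tends to $(2/\pi)^{k/2}$.

**Corollary 1.** *Test $\mathcal N$ against all rotations of one of these examples, and let $M\to\infty$.*

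*(i) If $N\ll(M/\log M)^k$, the sum of the worst-case error probabilities of every reordering test is at least $1-o(1)$.*

*(ii) If $N\gg(M/\log M)^k$ and $\log N=o(M)$, a test based on $nCor_{|\Delta|}$ makes this sum tend to zero.*

*(iii) If $N\gg M^{k/2}$, a test using the covariates makes this sum tend to zero.*

*Proof.* Parts (i) and (ii) are Theorems 1 and 2. For (iii), use the standard kernel statistic

$$U=\frac{d_k}{N(N-1)}\sum_{i\ne j}Y_i^2Y_j^2\,G_k(X_i\cdot X_j),$$

with $d_k$ and $G_k$ as in Appendix A. By (4) below, its mean is zero under $\mathcal N$ and $\|P_k(g^2)\|^2$ under the alternative. Since $\mathbb EG_k(X_1\cdot X_2)^2=1/d_k$, the Hoeffding decomposition gives $\operatorname{Var}U\le C(1/N+d_k/N^2)\to0$. ∎

**Remark 3.** For $k\ge3$, Theorem 1 is false for general messages of $\log_2N!$ bits. Take Example 3 and $n=C_1M$. If $N\ge C_2M^2$, such a message can specify approximations $\hat X_1,\dots,\hat X_n$ with error at most $1/M$. Consider

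$$\sup_R\Big|\frac1n\sum_{i\le n}(Y_i^2-1)\chi(R\hat X_i)\Big|.$$

Under the alternative this is at least $\frac12-o_P(1)$, since rounding changes each sign with probability $O(M^{-1/2})$. Under the null of Remark 1(i), it is below $\frac14$ with probability tending to one when $C_1$ is large. This follows from Bernstein's inequality and a union bound over at most $(Cn/M)^{kM}$ sign patterns.

## 5 Conclusions

For spherical covariates, unknown orientation and an unrestricted null noise law, reordering cannot detect a relationship of order $k$ satisfying (1) until $N$ is of order $(M/\log M)^k$. For the nondegenerate Gaussian scale models above, the NN algorithm and $nCor_{|\Delta|}$ already reach this limit. Any improvement in rate must retain more of the covariates than the order they induce. The best constant at the threshold is not determined here.

## Appendix A. Proof of Lemma 1

We use three standard facts [4, 12]. Let $d_j$ be the dimension of the degree-$j$ harmonics, so that $d_j\asymp M^j$ for fixed $j$. Let $G_j$ be the corresponding Gegenbauer polynomial, normalized by $G_j(1)=1$. First,

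$$P_ju(x)=d_j\int G_j(x\cdot x')u(x')\,\sigma(dx'),\qquad \mathbb E\,u(Rx)u(Rx')=\sum_j\|P_ju\|^2G_j(x\cdot x'). \tag{4}$$

Second, Laplace's formula states that $G_j(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{M-1}$. The expression in parentheses has modulus at most $\min(1,|s|+|\xi|)$. Hence $|G_j|\le1$ and

$$|G_j(s)|\le C_K(|s|+M^{-1/2})^K\qquad\text{for all }j\ge K. \tag{5}$$

Third, a harmonic $\phi$ of degree $j$ satisfies the hypercontractive inequality

$$\|\phi\|_{L^q(\sigma)}\le(q-1)^{j/2}\|\phi\|,\qquad q\ge2. \tag{6}$$

By (4), it suffices to show that $m_j=\iint G_j(x\cdot x')\,\mu(dx)\mu(dx')\le C(H/M)^k$ for every $j\ge k$. Since $m_j\le1$, we may assume $H\le M$. Put $q=H+2k$. The density bound gives $\|\phi\|_{L^q(\mu)}\le e\|\phi\|_{L^q(\sigma)}$ for every $\phi$.

For $k\le j<2k$, take $\phi=P_j(d\mu/d\sigma)/d_j$. Then $\int\phi\,d\mu=m_j$ and $\|\phi\|^2=m_j/d_j$. By (6), $m_j\le eq^{j/2}\sqrt{m_j/d_j}$, so $m_j\le C(H/M)^j\le C(H/M)^k$.

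For $j\ge2k$, apply (6) to $x\mapsto x\cdot x'$, which has norm $M^{-1/2}$. This gives $\int|x\cdot x'|^{2k}\mu(dx)\le C(H/M)^k$. Now use (5) with $K=2k$. ∎

## Appendix B. Proof of Lemma 2

**Construction.** We remove positions one at a time, choosing $I_N$ first. Set $S_N=\{1,\dots,N\}$ and $S_{n-1}=S_n\setminus\{I_n\}$. Define

$$\Lambda_n=(S_n,\ \mathcal E\setminus S_n,\ |\mathcal E|),\qquad W_n=(\Lambda_n,Z_{S_n}),\qquad h_n=\tau L(N/n)^{1/(2k)}.$$

The state $W_n$ determines $e_n=|\mathcal E\cap S_n|$, but does not record which remaining positions are erased.

For a fixed set $s$ of size $n$, the tuple $Z_s$ is one of at most $N^n$ tuples of distinct sample points. Also, $\mathcal E$ is independent of $Z$. Thus, however $S_n$ was chosen,

$$\mathbb P(S_n=s,\ Z_s\in\cdot\mid\mathcal E)\le N^n\sigma^{\otimes n}(\cdot). \tag{7}$$

In particular, $Z_{S_n}$ has a density given $\Lambda_n$. For $i\in S_n$, let $r_i$ be the conditional density of $Z_i$ given $(\Lambda_n,Z_{S_n\setminus i})$, evaluated at $Z_i$. It is a function of $W_n$.

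- If some $r_i\le e^{h_n}$, the step is *regular*, and $I_n$ is the least such $i$.
- Otherwise the step is *forced*. Then $I_n$ is drawn uniformly from $\mathcal E\cap S_n$, or from $S_n$ if $e_n=0$.

Let $J_n$ record $I_n$, whether $I_n\in\mathcal E$, and the label of the step. It takes at most $4N$ values.

By induction, given $W_N,J_N,\dots,J_{n+1},W_n$, the set $\mathcal E\cap S_n$ is uniform among the $e_n$-subsets of $S_n$. Hence the conditional law of $(J_n,W_{n-1})$ given these variables depends only on $W_n$.

Let $\mathcal G_n$ be generated by $W_0,\dots,W_{n-1}$ and $J_1,\dots,J_n$. Since $W_0$ determines $\mathcal E$, part (a) holds. By the Markov property, the law of $Z_{I_n}$ given $\mathcal G_n$ equals its law given $(W_{n-1},J_n)$.

**Part (b).** Fix a value $j$ of $J_n$, with position $i$. On $\{J_n=j\}$, the variables $W_{n-1}$ and $(\Lambda_n,Z_{S_n\setminus i})$ determine each other. By Bayes' formula, the density of $Z_{I_n}$ given $\mathcal G_n$ is

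$$q_n=r_i\,\frac{u_j}{v_j},\qquad u_j=\mathbb P(J_n=j\mid W_n),\qquad v_j=\mathbb P(J_n=j\mid\Lambda_n,Z_{S_n\setminus i}). \tag{8}$$

If $j$ is regular, then $u_j=0$ unless $r_i\le e^{h_n}$. The density is therefore at most $e^{H_n}$, where $H_n=h_n+\log(1/v_{J_n})$ is $\mathcal G_n$-measurable. Moreover,

$$\mathbb P(v_{J_n}\le s)=\sum_j\mathbb E\big[v_j\mathbf 1\{v_j\le s\}\big]\le4Ns.$$

Since $h_n\ge L$, this gives $\mathbb EH_n^k\le Ch_n^k$. Finally,

$$\sum_nh_n^k=(\tau L)^k\sum_n(N/n)^{1/2}\le2N(\tau L)^k.$$

**Forced steps are rare.** For a tuple $V$ of points, let $D(V\mid\Lambda)$ be the expected relative entropy of its conditional law with respect to the product uniform law. Put $\Delta_n=D(Z_{S_n}\mid\Lambda_n)$ and $\Delta_0=0$. Convexity and (7) give

$$\Delta_n\le D(Z_{S_n}\mid\mathcal E,S_n)\le nL+\log\binom Nn\le2nL. \tag{9}$$

The pairs $(\Lambda_n,J_n)$ and $(\Lambda_{n-1},J_n)$ determine each other. Conditioning on $J_n$ raises $D$ by a mutual information, which lies between $0$ and $\log4N$. The chain rule therefore gives

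$$\Delta_n+\log4N\ \ge\ D(Z_{S_n}\mid\Lambda_n,J_n)\ =\ D(Z_{S_{n-1}}\mid\Lambda_{n-1},J_n)+\mathbb E\log q_n\ \ge\ \Delta_{n-1}+\mathbb E\log q_n .$$

At a forced step, (8) gives $\log q_n\ge h_n-\log(1/u_{J_n})$. The expectation of $\log(1/u_{J_n})$ is a conditional entropy, so it is at most $\log4N$. Also $\mathbb E(\log q_n)^-\le1$, because $q\log q\ge-1$. Consequently

$$h_n\,\mathbb P(\text{step }n\text{ is forced})\le\Delta_n-\Delta_{n-1}+CL .$$

Sum over $n\le m$, using (9) and $h_n\ge h_m$. The expected number of forced steps with $n\le m$ is at most $Cm(m/N)^{1/(2k)}/\tau$. Summing over the dyadic ranges $N2^{-l-1}<n\le N2^{-l}$ yields

$$\mathbb EF\le C/\tau,\qquad\text{where }F=\sum_{n\text{ forced}}\frac1n. \tag{10}$$

**Part (c).** Follow the erased fraction $\gamma_n=e_n/n$ as $n$ decreases. A regular step with $n\ge2$ changes it by an amount with conditional mean zero and conditional variance at most $1/(4(n-1)^2)$. A forced step lowers it by at most $1/n$. Thus

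$$\gamma_n\ge\varepsilon+\zeta_n-F,$$

where $\zeta_n$ is a mean-zero martingale in the order of removal, starting at $\gamma_N-\varepsilon$, with $\mathbb E\zeta_n^2\le1/n$.

Part (c) fails only if some forced step has $\gamma_n=0$. Put $n_0=\lceil\sqrt\tau\rceil$. Failure at $n<n_0$ implies $F\ge1/n_0$. Failure at $n\ge n_0$ implies $F\ge\varepsilon/2$ or $\zeta_n\le-\varepsilon/2$. By (10) and Doob's inequality, the total probability is at most

$$\frac{Cn_0}{\tau}+\frac{C}{\varepsilon\tau}+\frac4{\varepsilon^2n_0}\le C\tau^{-1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 1

We may assume $\kappa\le1$. Put $\varepsilon=1/(2B)$ and $\nu_0=p_-/\int p_-$, and write

$$p(y|x)=\varepsilon\nu_0(y)+(1-\varepsilon)Q(y|x),\qquad \nu_1(y)=\int Q(y|x)\,\sigma(dx).$$

Then $Q$ is a conditional density with $Q\le2p_+$. The function $Q(y|\cdot)-\nu_1(y)$ has order at least $k$, and

$$\int\frac{\|Q(y|\cdot)-\nu_1(y)\|^2}{\nu_1(y)}\,dy\le2\int p_+\le2B. \tag{11}$$

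The reordered responses can be generated by drawing $\mathcal E$ as in Lemma 2, and then drawing $Y_{[i]}$ from $\nu_0$ for $i\in\mathcal E$ and from $Q(\cdot|RZ_i)$ otherwise. Apply Lemma 2, keeping its whole construction independent of $R$. Using fresh randomness, draw $\tilde Y_n$ from $Q(\cdot|RZ_{I_n})$ at a regular step, and from $\nu_1$ at a forced step.

Let $\mathbb Q$ be the law of $(R,\mathcal E,I_1,\tilde Y_1,\dots,I_N,\tilde Y_N)$. Define $\mathbb Q'$ by keeping the law of $(R,\mathcal E)$ and the conditional law of each $I_n$ given its predecessors in this list, but drawing each $\tilde Y_n$ afresh from $\nu_1$. We use versions of these conditional laws that never repeat a position.

By the chain rule, convexity and Lemma 2(a),

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\le\sum_n\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Y_n\mid R,\mathcal G_n,\tilde Y_1,\dots,\tilde Y_{n-1})\,\big\|\,\nu_1\big).$$

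Forced steps contribute zero. At a regular step, the earlier $\tilde Y$'s depend only on $R$, on $\mathcal G_n$ and on independent noise. The conditional density of $\tilde Y_n$ is therefore $\int Q(y|Rx)\,\mu_n(dx)$, where $\mu_n=\mathrm{Law}(Z_{I_n}\mid\mathcal G_n)$ is independent of $R$.

Bound relative entropy by the $\chi^2$ divergence, and average over $R$ using Lemma 1 and (11). By Lemma 2(b),

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\le C\sum_n\mathbb E(H_n/M)^k\le C\tau^k\kappa .$$

Now place $\tilde Y_n$ at position $I_n$. Under $\mathbb Q'$, the resulting vector has law $\nu_1^{\otimes N}$ and is independent of $(R,\mathcal E)$. Indeed, one can realize $\mathbb Q'$ by drawing such a vector first and reading its entries at the adaptively chosen distinct positions.

Next overwrite the entries in $\mathcal E$ with independent draws from $\nu_0$. Under $\mathbb Q'$, the result has law $\nu^{\otimes N}$ and is independent of $R$. Under $\mathbb Q$, it can be coupled to equal the true reordered responses whenever all forced positions lie in $\mathcal E$. Lemma 2(c) and Pinsker's inequality give

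$$\mathbb E\,\mathrm{TV}(\mathbb P_R,\nu^{\otimes N})\le C\tau^{-1/2}+C(\tau^k\kappa)^{1/2}.$$

Taking $\tau=\kappa^{-1/(k+1)}$ proves (2).

If the rule uses only distances, replacing every $X_i$ by $RX_i$ changes neither the design law nor the permutation. Then $\mathbb P_R$ does not depend on $R$. ∎

## Appendix D. Proof of Lemma 3

For a unit vector $w$ and $s\ge0$, the spherical cap bound [3] gives

$$\mathbb P(X\cdot w\ge st)\le e^{-Ms^2t^2/2}=N^{-s^2}. \tag{12}$$

Thus $\mathbb P(\Omega^c)\le N^{-2}$. For fixed $\delta\in(0,1)$, the expected number of pairs with inner product above $(1+\delta)t$ is $o(N)$. Hence, for any path,

$$\frac1N\sum_i(Z_i\cdot Z_{i+1}-t)^+=o_P(t). \tag{13}$$

**The NN path.** Put $m=\lceil\delta N\rceil$. Fix $m$ unit vectors whose pairwise inner products are at most $2t$. Write a fresh uniform point as $\Gamma/|\Gamma|$, with $\Gamma$ standard Gaussian.

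By Slepian's inequality, the largest inner product of $\Gamma$ with these vectors stochastically dominates the maximum of $m$ standard normals with common correlation $2t$. That maximum is $(1+o_P(1))\sqrt{2L}$, while $|\Gamma|=(1+o_P(1))\sqrt M$. So the fresh point has all $m$ inner products below $(1-\delta)t$ with probability at most some $\eta_N\to0$.

Consider the event that $\Omega$ holds and some $2m$ sample points have all their mutual inner products below $(1-\delta)t$. Conditioning on the first $m$ points of each candidate set bounds its probability by $2^N\eta_N^m\to0$.

On the NN path, the points $Z_i$ with $Z_i\cdot Z_{i+1}<(1-\delta)t$ have this mutual property, because every later point was available at step $i$. With probability tending to one, there are therefore fewer than $2m$ of them. As $\delta$ is arbitrary, this and (13) prove the claim at lag one.

**The shortest path.** On $\Omega$, an edge with inner product $s$ has length $\sqrt2(1-s/2)+O(t^2)$. The average inner product on the shortest path is thus at least that on the NN path, minus $O(t^2)$. Together with (13), this proves the claim at lag one.

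**Lags $l=2,3$.** Count the tuples of distinct sample points $(x_0,\dots,x_l)$ whose consecutive inner products are at least $(1-\delta)t$ and which satisfy $|x_0\cdot x_l|\ge3\sqrt\delta\,t$. On $\Omega$, we may also require $|x_0\cdot x_{l-1}|\le2t$.

Reveal the points in order and apply (12). For the last point, use the two directions $(1-\delta)x_{l-1}\pm3\sqrt\delta\,x_0$. The expected count is at most

$$2N^{\,l+1-l(1-\delta)^2-9\delta+o(1)}\le N^{1-3\delta+o(1)}=o(N).$$

All but $o_P(N)$ windows of either path meet the condition on consecutive points. Since $\delta$ is arbitrary, the lemma follows. ∎

## Appendix E. Proof of Theorem 2

**Lemma 4.** *Let $2\le r\le8$, and let $u_1,\dots,u_r$ be bounded by $1$ and of order at least $k$. For unit vectors with inner products $s=(x_i\cdot x_j)_{i<j}$, put $\Psi(s)=\mathbb E\prod_iu_i(Rx_i)$. In the regime of Section 3, for $|s|_\infty,|s'|_\infty\le2t$,*

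$$|\Psi(s)|\le C(t^{rk/2}+t^{2k+1}), \tag{14}$$

*and, when $r=4$,*

$$|\Psi(s)-\Psi(s')|\le Ct^{2k-1}|s-s'|_1+Ct^{2k+1}. \tag{15}$$

*Proof.* Write $u_i=u_i^-+u_i^+$, where $u_i^-$ contains the harmonics of degree below $4k+2$. By (6), each fixed moment of $u_i^-$ is bounded.

Given the other rotated points, $Rx_i=w+\sqrt{1-|w|^2}\,\xi$. Here $w$ lies in their span, $|w|\le Ct$, and $\xi$ is a uniform unit vector in the orthogonal complement. Two conditionally independent copies of $Rx_i$ have a rotation invariant joint law. Their inner product has modulus at most $Ct^2+|\xi\cdot\xi'|$. By (4) and (5), the conditional expectation of $u_i^+(Rx_i)$ thus has second moment at most $Ct^{4k+2}$.

Replace the factors one at a time and apply Cauchy–Schwarz. This gives

$$|\Psi(s)-\Pi(s)|\le Ct^{2k+1},\qquad \Pi(s)=\mathbb E\prod_iu_i^-(Rx_i).$$

An orthogonally invariant polynomial is a polynomial in the inner products, so $\Pi$ is a polynomial in $s$ of bounded degree. By Hölder's inequality it is bounded on all Gram matrices, which include the cube $|s|_\infty\le1/r$. Its coefficients are therefore bounded.

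Now let $x_1,\dots,x_r$ be independent and uniform. A monomial in $s$ of degree below $rk/2$ has degree below $k$ in some $x_i$, so it is orthogonal to $\Pi$. Let $\Pi_<$ collect the terms of $\Pi$ of degree below $rk/2$. Orthogonality gives

$$\|\Pi_<\|_{L^2}\le\|\Pi-\Pi_<\|_{L^2}\le CM^{-rk/4}.$$

The vector $\sqrt M s$ converges with all moments to a standard Gaussian vector. On polynomials of bounded degree in $\sqrt Ms$, the $L^2$ norm is therefore uniformly equivalent to the coefficient norm for large $M$. Hence each coefficient of $\Pi$ of degree $d<rk/2$ is at most $CM^{d/2-rk/4}\le Ct^{rk/2-d}$ in modulus. Both bounds follow. ∎

**Reduction to pairs.** Replace every $X_i$ by $RX_i$, with $R$ independent. This preserves the design law and the permutation. Condition on the unrotated design, and work on $\Omega$.

Consider an average $T=N^{-1}\sum_i\prod_{j\le r}u_j(RZ_{i+l_j})$, with distinct lags $l_j\in\{0,1,2,3\}$ and functions as in Lemma 4. Apply (14) to the disjoint pairs of windows. Only $O(N)$ pairs of windows overlap, so

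$$\mathbb E_RT^2\le C(t^{rk}+t^{2k+1}+1/N). \tag{16}$$

Because $\kappa\to\infty$, we have $1/N=o(t^{2k})$. Thus the $L^2$ norm of $T$ is $O(t^k)$ for $r=2$, and $o(t^k)$ for $r=3,4$.

The identity $\sqrt v=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-zv})z^{-3/2}dz$ gives

$$a(x,x')-a_0=\psi(x)+\psi(x')-c\int_0^\infty\phi_z(x)\phi_z(x')\,z^{-3/2}dz, \tag{17}$$

where $\phi_z=e^{-zg^2}-\int e^{-zg^2}d\sigma$. Since $e^{-zg(x)^2}=\mathbb E[\cos(\sqrt{2z}\,Y)\mid X=x]$, each $\phi_z$ has order at least $k$. So does $\psi$, which is a multiple of $\int\phi_zz^{-3/2}dz$. Also $|\phi_z|\le C\min(1,z)$, so Minkowski's inequality lets us apply (16) under the integrals.

Given the rotated design, the sequences $A_i-a_0$ and $(A_i-a_0)(A_{i+2}-a_0)$ are 3-dependent with bounded variances. Their averages differ from their conditional means by $O_P(N^{-1/2})=o_P(t^k)$.

Insert (17) into these conditional means. The average of $\psi$ over the sample does not depend on the ordering and is $O_P(N^{-1/2})$. Hence the average of $A_i-a_0$ is $O_P(t^k)$, and centring contributes only $O_P(t^{2k})$ to $\widehat C$. In the product, the terms involving three or four points are negligible by (16). Therefore

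$$\widehat C=T_1+2T_2+T_3+o_P(t^k),\qquad T_l=\frac1N\sum_i\psi(RZ_i)\psi(RZ_{i+l}).$$

**Means.** Put $K(s)=\sum_{j\ge k}\|P_j\psi\|^2G_j(s)$. By Laplace's formula and (5),

$$K(s)=\|P_k\psi\|^2s^k+o(t^k)\qquad\text{uniformly for }|s|\le2t.$$

By (4) and Lemma 3, $\mathbb E_RT_1=\|P_k\psi\|^2t^k+o_P(t^k)$, while $\mathbb E_RT_2$ and $\mathbb E_RT_3$ are $o_P(t^k)$.

**Variances.** Two summands of $T_l$ involving four distinct points have covariance $\Psi(s)-K(s_{12})K(s_{34})$, where all four functions in $\Psi$ equal $\psi$.

Obtain $s'$ by applying an independent Haar rotation to the second pair. Then $K(s_{12})K(s_{34})=\mathbb E\Psi(s')$. Each entry of $s'$ linking the two pairs has mean modulus at most $M^{-1/2}$, and exceeds $2t$ in modulus with probability at most $2N^{-4}$. By (15),

$$\operatorname{Var}_RT_l\le Ct^{2k-1}\Big(M^{-1/2}+\frac1{N^2}\sum_{i\ne j}|X_i\cdot X_j|\Big)+Ct^{2k+1}+\frac CN .$$

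The parenthesis is $O_P(M^{-1/2})=o_P(t)$. The variance is therefore $o_P(t^{2k})$, which proves the expansion of $\widehat C$.

The denominator of $nCor_{|\Delta|}$ is at most $4\sum_iY_i^2/(N-3)$, and this is at most $5b^2$ with probability tending to one. Since $\sqrt N\,t^k=2^{k/2}\sqrt\kappa$, the claim under the alternative follows.

**The null.** Under $\mathcal N$, the reordered responses are independent and identically distributed. Then $A_i$ and $A_{i+2}$ are independent, and 3-dependence gives $\widehat C=O_P(N^{-1/2})$. The fourth moment bound makes both sample variances equal to $\operatorname{Var}A_1+o_P(1)$, uniformly over $\mathcal N$.

If $Q_Y$ is the quantile function of $Y$, Cauchy–Schwarz gives

$$\mathbb EA_1=2\int_0^1(2v-1)Q_Y(v)\,dv\le\sqrt{\tfrac43\operatorname{Var}Y}.$$

Since $\mathbb EA_1^2=2\operatorname{Var}Y$, we obtain $\operatorname{Var}A_1\ge\frac23b^{-2}$. Hence $\sqrt N\,nCor_{|\Delta|}=O_P(1)$. ∎
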